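# Limits of Sparse Weak Factor Estimation under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a latent factor of strength $N^\beta$, $\beta<1$, can be recovered from $N$ series observed over $T$ periods. The panel has exponential tails and strong mixing coefficients at most $\exp(-C_0k^\gamma)$. For one factor with $\beta>1/2$, the minimax share of unexplained factor variation converges to $\min\{1,(2\tau-1)_+\}$, where $\tau$ is the limit of $\{2(1-\beta)\log N/C_0\}^{1/\gamma}/T$. The limit is unchanged if only $T^4N^\beta$ loadings may be nonzero.

Under geometric mixing and with $O(N^\beta)$ nonzero loadings, the critical size of $\log N$ has order $T$ for $\beta>1/2$ and order $T/\log T$ for $\beta<1/2$. Hence the strength bound $1/2$ of Daniele, Pohlmeier and Zagidullina (2019) cannot be lowered under their condition $\log N=o(T)$, although it can be removed for serially independent data. Our upper bounds hold for any fixed number of factors. The critical size at $\beta=1/2$ is left open.

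## 1 Introduction

Factor-based covariance estimators begin by extracting a few latent factors from a large panel. Some of these factors may be weak, in the sense that their eigenvalues grow like $N^\beta$ with $\beta<1$. This happens, for instance, if only about $N^\beta$ series load on them. Whether such a factor can be recovered depends on $\beta$, on the relative size of $N$ and $T$, and on the serial dependence of the errors.

Daniele, Pohlmeier and Zagidullina (2019), henceforth DPZ, estimate sparse loadings by $l_1$-penalized quasi-likelihood. They assume exponential tails and strong mixing coefficients $\alpha(k)\le\exp(-C_0k^\gamma)$, with arbitrary $\gamma>0$. Their Theorem 3.1 asserts that the factors are consistently estimated if $\beta\ge1/2$ and $\log N=o(T)$. They call the bound $1/2$ necessary, but prove no lower bound. For dense loadings and logarithmic $T$, that value is suggested by the eigenvalue threshold $(N/T)^{1/2}$ of spiked models (Onatski, 2012). For sparse loadings one would expect screening to remove it.

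Other work gives sufficient conditions that require longer samples. Bai and Ng (2023) and Uematsu and Yamagata (2023) treat weak factors with $T$ growing at least like a power of $N$. Under mixing conditions of the above type, Fan, Liao and Mincheva (2011) require $T$ to dominate a power of $\log N$ above five. Poignard and Terada (2023) need a higher power still and retain $\beta>1/2$. These results do not locate the boundary of what is possible.

We locate it in two steps. First, for one factor with $\beta>1/2$ we determine the exact limit of the minimax risk for every $\gamma$. It is governed by the length
$$
g=\left(\frac{2(1-\beta)\log N}{C_0}\right)^{1/\gamma}. \tag{1}
$$
The factor can be recovered at a date if the sample extends more than $g$ periods to one side of that date. In the worst case the data carry no information about it at the other dates. Recovery therefore fails first in the middle of the sample, at $g=T/2$, and fails entirely at $g=T$. One consequence is that for $\gamma<1$ the condition $\log N=o(T)$ is insufficient at every $\beta<1$, whatever the estimator.

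Second, we consider geometric mixing and loadings with $O(N^\beta)$ nonzero rows. The critical size of $\log N$ drops from order $T$ to order $T/\log T$ as $\beta$ crosses $1/2$. The bound of DPZ thus cannot be lowered even for sparse loadings. The reason is serial dependence: for independent observations every $\beta>0$ is admissible under $\log N=o(T)$.

The main construction hides the factor behind random joint moments of the errors. Because these moments have random signs, they enter the mixing coefficient only through their squares. This produces the constant 2 in (1).

Several other ingredients come from earlier work. Discarding contaminated cross-products is familiar from Lam, Yao and Bathia (2011) and Zhang, Cai and Wu (2022), and screening before principal components from Johnstone and Lu (2009). Medians of means for mixing data appear in Lerasle and Oliveira (2011) and Lovas and Tukora (2026). The Cantor-type spacing of blocks, and the scale $T/\log T$ in upper bounds on deviation probabilities, are due to Merlevède, Peligrad and Rio (2009). Our positivity arguments follow the local lemma induction described by Scott and Sokal (2005). The sparse mixture calculation is of the kind used by Donoho and Jin (2004).

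Section 2 introduces the model and two estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

We write $\pi_{\min}(A)$ and $\pi_{\max}(A)$ for the extreme eigenvalues of $A$, and $\|A\|$ and $\|A\|_F$ for its spectral and Frobenius norms. We put $s=N^\beta$ and $x_+=\max(x,0)$. Limits are taken as $N,T\to\infty$. The constants $c,C$ do not depend on $N$ or $T$.

## 2 Estimation of Weak Factors

### 2.1 The Approximate Factor Model

We observe the $N\times T$ matrix $X=(x_1,\dots,x_T)$, where
$$
x_t=\Lambda f_t+u_t .
$$
The loading matrix $\Lambda$ is $N\times r$ with rows $\lambda_i'$, and $F=(f_1,\dots,f_T)'$. We fix $r$, $\beta\in(0,1)$ and a constant $M\ge18$.

**Assumption 2.1 (Strength and sparsity).** The eigenvalues of $\Lambda'\Lambda/N^\beta$ lie in $[1/M,M]$, and $\max_i\|\lambda_i\|\le M$. At most $L$ rows of $\Lambda$ are nonzero, where $MN^\beta\le L\le N$.

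The case $L=N$ corresponds to the stated assumptions of DPZ. The case $L=MN^\beta$ corresponds to the sparsity used in their proof of factor consistency.

Factors are identified only up to a linear transformation. For a $T\times r$ estimate $\hat F$ we therefore use the loss
$$
\ell(\hat F,F)=\min_{H\in\mathbb R^{r\times r}}\frac{\|F-\hat FH\|_F^2}{\|F\|_F^2}\in[0,1],
$$
with $0/0=0$. This is one minus the trace $R^2$. The estimate $\hat F=0$ has loss one.

### 2.2 Estimation from distant periods

Choose integers $n,b$ with $2n+b\le T$. Let $X_1$ and $X_2$ contain the first and the last $n$ columns of $X$. Let $U_1$ and $U_2$ contain the $r$ leading left and right singular vectors of $X_1'X_2$. Define
$$
\hat f_t=\begin{cases}U_2'X_2'x_t,& t\le T-n-b,\\ U_1'X_1'x_t,& t>T-n-b\text{ and }t\ge n+b,\\ 0,&\text{otherwise.}\end{cases} \tag{2}
$$
This estimator uses only inner products between observations at least $b$ periods apart.

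### 2.3 Estimation after screening

The second estimator is designed for geometric mixing and $L=MN^\beta$. A *group of level 0* is a block of $n_0$ consecutive periods, where $n_0$ is a large constant. A *group of level $j+1$* consists of two groups of level $j$ with $\lceil14\cdot2^j/C_0\rceil$ unused periods between them.

Take one group of level $J$, where $K=2^J$ is the smallest power of two with $K\ge3\log N$. Let $\tilde\sigma_{ij}$ be the median of the $K$ block averages of $x_{it}x_{jt}$. With $\epsilon=1/(8M^2)$, keep series $i$ if $|\tilde\sigma_{ij}|>2\epsilon$ for more than $M^2/\epsilon^2$ indices $j$. The estimate $\hat F$ consists of the $r$ leading right singular vectors of the retained rows of $X$.

## 3 Large Sample Properties

Fix $\nu,\gamma,C_0>0$.

**Assumption 3.1 (Data generating process).**

1. The process $(f_t,u_t)$ is strictly stationary with mean zero, $\mathbb Ef_tf_t'=I_r$ and $\mathbb Eu_tf_t'=0$.
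2. Every coordinate $\xi$ of $(f_t,u_t)$ satisfies $\mathbb E\exp\{(|\xi|/M)^\nu\}\le3$.
3. The strong mixing coefficients of the whole vector $(f_t,u_t)$ satisfy $\alpha(k)\le\exp(-C_0k^\gamma)$ for all $k\ge1$.
4. The eigenvalues of $\Sigma_u=\mathbb Eu_tu_t'$ lie in $[1/M,M]$.

These are the conditions of DPZ, with the factors normalized and the tail condition written in moment form. Their exponent $r_3$ is our $\gamma$. Our upper bounds do not need $\Sigma_u$ to be sparse. In our lower bounds the variables are bounded and $\Sigma_u$ is diagonal, so assuming sparsity of $\Sigma_u$ would not help.

The minimax risk is
$$
R=\inf_{\hat F}\ \sup\ \mathbb E\,\ell(\hat F,F),
$$
where the supremum is over all models satisfying Assumptions 2.1 and 3.1. Estimators may depend on the constants in these assumptions.

### 3.1 The Exact Minimax Risk

**Theorem 3.1 (Limit of the minimax risk).** *Let $g$ be given by (1), and suppose that $g/T\to\tau\in[0,\infty]$.*

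*(i) For every fixed $r$ and $\beta\in(1/2,1)$,*
$$\limsup R\le\min\{1,(2\tau-1)_+\}.$$

*(ii) Let $r=1$ and $\beta\in(0,1)$. If $\tau>1/2$ and*
$$T\,(N^\beta/L)^{1/4}=o(\log N), \tag{3}$$
*then $\liminf R\ge\min\{1,2\tau-1\}$.*

The proof is in Sections S.2 and S.3. When $\tau>1/2$, condition (3) holds in each of the following cases:

- $L\ge T^4N^\beta$, which includes $L=N$;
- $\gamma=1$ and $L/N^\beta\to\infty$, however slowly;
- $\gamma>1$ and any admissible $L$.

In these cases the two bounds coincide for one factor with $\beta>1/2$. Consistent estimation is then possible if and only if $\tau\le1/2$. Under geometric mixing this means $\lim(\log N)/T\le C_0/\{4(1-\beta)\}$, and the risk rises linearly to one at twice that value.

In the example behind part (ii), all observations equal $\pm1$ and the errors are uncorrelated with each other and with the factor. Each error series, viewed on its own, is i.i.d. The dependence that hides the factor appears only in the joint law of the series.

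### 3.2 The Threshold at One Half

**Theorem 3.2 (Critical dimension for sparse loadings).** *Let $\gamma=1$ and $L=MN^\beta$. There are constants $c,C>0$ for which the following statements hold. Those with $R\to0$ hold for every fixed $r$, and those with $R\to1$ hold for $r=1$.*

*(i) If $\beta>1/2$, then $R\to0$ when $\log N\le cT$, and $R\to1$ when $\log N\ge CT$.*

*(ii) If $\beta<1/2$, then $R\to0$ when $\log N\le cT/\log T$, and $R\to1$ when $\log N\ge CT/\log T$.*

*(iii) If the class is restricted to serially independent $(f_t,u_t)$, then $R\to0$ for every $\beta\in(0,1)$ when $\log N\le cT$.*

The proof is in Sections S.4 to S.6. Above one half, the inner product of two distant observations reveals the factor, because its noise has order $\sqrt N$. Below one half this signal is too small, and the relevant series have to be found individually. Geometric mixing allows an error series to imitate a loaded series throughout the sample with probability $\exp(-CT/\log T)$. When such imitations are plentiful, the true factor cannot be told from spurious ones.

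**Corollary 3.3 (The conditions of DPZ).** *Let $r=1$.*

*(i) Let $\gamma=1$ and $L=MN^\beta$. If $\beta>1/2$, then $R\to0$ whenever $\log N=o(T)$. If $\beta<1/2$, then $R\to1$ along $\log N\sim T/\sqrt{\log T}$.*

*(ii) Let $\gamma<1$ and $L\ge T^4N^\beta$. For every $\beta\in(0,1)$, $R\to1$ along $\log N\sim T^{(1+\gamma)/2}$.*

Part (i) follows from Theorem 3.2, and part (ii) from Theorem 3.1(ii) with $\tau=\infty$. Both displayed sequences satisfy $\log N=o(T)$. Thus the strength bound of DPZ cannot be lowered under geometric mixing. Under slower mixing their sample size condition has to be strengthened.

## 4 Conclusions

For a factor of strength above one half, the length $g$ in (1) determines both the minimax risk and the dates at which the factor can be recovered. Under condition (3), sparsity of the loadings does not change that risk. For the sparsest loadings under geometric mixing, the value $\beta=1/2$ separates two orders of the critical dimension, $T$ and $T/\log T$.

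We have not determined the critical dimension at $\beta=1/2$ or the exact constants in Theorem 3.2. Our lower bounds also use errors that are uncorrelated with the factor but not independent of it, as DPZ allow. Stronger independence assumptions may lead to other thresholds.

---

# Supplement: Proofs

## S.1 Preliminaries

For a stationary process, $\rho(k)$ denotes the maximal correlation between functions of the periods $t\le0$ and functions of the periods $t\ge k$. It suffices to consider functions of finitely many periods. We use three standard facts (Bradley, 2007).

- **(F1)** $\alpha(k)\le\rho(k)$.
- **(F2)** (Csáki–Fischer.) For a vector of independent processes, $\rho(k)$ is the maximum of the individual coefficients.
- **(F3)** (Davydov, Ibragimov.) If $\xi$ depends on $t\le0$ and $\zeta$ on $t\ge k$, then $|\mathrm{Cov}(\xi,\zeta)|\le8\alpha(k)^{1-2/p}\|\xi\|_p\|\zeta\|_p$ for $2<p<\infty$. Also $|\mathrm{Cov}(\xi,\zeta)|\le4\alpha(k)\|\xi\|_\infty\|\zeta\|_\infty$.

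All moments of the coordinates of $(f_t,u_t,x_t)$ are bounded uniformly over the class. By (F3), the average of a product of two coordinates over $n$ consecutive periods has variance at most $C/n$.

All $o_p$ terms below are uniform over the class. Since $\ell\le1$, bounds in probability carry over to the risk. For the same reason, a lower bound may use a prior that lies in the class with probability tending to one. Auxiliary notation is local to each section.

## S.2 Upper bound in Theorem 3.1

We may assume $\tau<1$. Fix $0<\delta<(1-\tau)/3$, and use (2) with $n=\lfloor\delta T\rfloor$ and $b=\lceil(\tau+\delta)T\rceil$. We have
$$\alpha(b)\le N^{-2(1-\beta)(b/g)^\gamma},\qquad\liminf b/g>1.$$
Hence $N^2\alpha(b)^{1-2/p}=o(s^2)$ for some fixed $p$. For $|t-v|\ge b$, (F3) and $\beta>1/2$ give
$$
\mathbb E(u_t'u_v)^2=\mathrm{tr}(\Sigma_u^2)+\sum_{i,j}\mathrm{Cov}(u_{it}u_{jt},u_{iv}u_{jv})\le M^2N+CN^2\alpha(b)^{1-2/p}=o(s^2).
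$$
Moreover,
$$\sum_{t,v}(f_t'\Lambda'u_v)^2\le\sum_t\|f_t\|^2\sum_v\|\Lambda'u_v\|^2=O_p(T^2s).$$
With $A=\Lambda'\Lambda/s$, it follows that
$$
\sum_{|t-v|\ge b}\left(x_t'x_v/s-f_t'Af_v\right)^2=o_p(T^2). \tag{S.1}
$$

Let $F_1$ and $F_2$ be the first and last $n$ rows of $F$, divided by $\sqrt n$, and put $O_j=F_j'U_j$. Then $F_j'F_j=I_r+o_p(1)$. By (S.1),
$$X_1'X_2/(ns)=F_1AF_2'+o_p(1)$$
in Frobenius norm. Let $D$ be the diagonal matrix of the $r$ leading singular values of the left side. Its entries lie in $[1/(2M),2M]$ with probability tending to one, and
$$
U_1D=F_1AO_2+o_p(1),\qquad U_2D=F_2AO_1+o_p(1).
$$
Multiply these equations by $F_1'$ and $F_2'$, respectively, and subtract. For $\Delta=O_1-O_2$ we obtain $\Delta D+A\Delta=o_p(1)$. Taking the inner product with $\Delta$ shows that $\Delta=o_p(1)$.

Multiplying the first equation by $U_1'$ gives $D=O_1'AO_2+o_p(1)$. Therefore $\|O_2^{-1}\|=O_p(1)$.

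Let $E$ be the set of dates in the first two cases of (2). By (S.1) and $\Delta=o_p(1)$,
$$
\sum_{t\in E}\left\|\hat f_t/(s\sqrt n)-O_2'Af_t\right\|^2=o_p(T).
$$
The other dates form an interval of length at most $(2\tau-1+4\delta)_+T+1$. Their share of $\|F\|_F^2$ is at most $(2\tau-1+4\delta)_++o_p(1)$. This bounds the loss, and letting $\delta\downarrow0$ proves part (i). ∎

## S.3 Lower bound in Theorem 3.1

Fix an integer $1\le h\le T$. A nonempty finite subset of $\mathbb Z$ is a *cluster* if its consecutive elements differ by at most $h$. Every finite set $S$ splits uniquely into maximal clusters. Given numbers $z_C$ indexed by clusters, let $m(S)$ be the product of $z_C$ over the maximal clusters of $S$, with $m(\emptyset)=1$. Write $y_S=\prod_{t\in S}y_t$.

**Lemma S.1.** *Let the $z_C$ be independent with mean zero and a translation invariant law. Let $z_C=0$ if $C$ has diameter at least $T$. Suppose that, for every $t$,*
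$$\sum_{C:\max C=t}|z_C|\le\eta,\qquad\sum_{C:\min C=t}|z_C|\le\eta,$$
*where $\eta$ is a constant with $T\eta\le1/20$. Then, given $z$, there is a random sequence $y\in\{-1,1\}^{\mathbb Z}$ with $\mathbb E[y_S\mid z]=m(S)$ for all finite $S$. Any finite number of conditionally independent copies form a stationary vector process with*
$$\rho(k)\le25(T\eta)^2\quad(k\le h),\qquad\rho(k)=0\quad(k>h).$$

**Proof.** *Existence.* For finite $I\subset\mathbb Z$ put $p_I(y)=\sum_{S\subset I}m(S)y_S$. These functions have mean one under the uniform law on $\{-1,1\}^I$ and are consistent under marginalization. Separating the last cluster gives
$$
p_{[v,t]}=p_{[v,t-1]}+\sum_{C\subset[v,t],\ \max C=t}z_C\,y_C\;p_{[v,\min C-h-1]}.
$$
In each nonzero term, the last interval is $[v,t-1]$ shortened by at most $2T$ sites. Since $(1-2\eta)^{3T}\ge1/2$, induction on the length shows that
$$p_{[v,t]}/p_{[v,t-1]}\in[1-2\eta,1+2\eta].$$
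The same holds for extension to the left. So the $p_I$ are positive densities and define the process. Moreover, removing at most $3T$ sites from one end of an interval multiplies its density by at most 2.

*One copy.* Let $P=[v,0]$ and $Q=[k,w]$. If $k>h$, then $p_{P\cup Q}=p_Pp_Q$, and the two factors depend on disjoint families of the $z_C$. This gives $\rho(k)=0$ for any number of copies.

Now let $k\le h$. Call a cluster $C\subset P\cup Q$ *crossing* if it meets both $P$ and $Q$. Then $p_{P\cup Q}-p_Pp_Q=D_1-D_2$, where
$$
D_1=\sum_{C\text{ crossing}}z_C\,y_C\;p_{[v,\min C-h-1]}\;p_{[\max C+h+1,w]},
$$
$$
D_2=\sum_{\substack{C\subset P,\ C'\subset Q\\ \min C'-\max C\le h}}z_Cz_{C'}\,y_Cy_{C'}\;p_{[v,\min C-h-1]}\;p_{[\max C'+h+1,w]}.
$$
Each interval here is $P$ or $Q$ shortened by at most $3T$ sites. Hence
$$|D_1|\le4T\eta\,p_Pp_Q,\qquad|D_2|\le4(T\eta)^2p_Pp_Q.$$
The crossing variables enter $D_1$ linearly and do not enter $D_2$, $p_P$ or $p_Q$.

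Write $p_{P\cup Q}=p_Pp_Q(1+\kappa)$. Then $|\kappa|\le5T\eta$, while the average of $\kappa$ over the crossing variables is at most $4(T\eta)^2$ in absolute value. Let $\mathcal K:L^2(p_Q)\to L^2(p_P)$ be the operator with kernel $\kappa$. Both $\mathcal K$ and its adjoint annihilate constants.

*Many copies.* Let $\phi$ and $\psi$ be centered functions of all copies on $P$ and on $Q$, respectively. Given $z$, let $\phi_B$ and $\psi_B$ be their Hoeffding components, indexed by sets $B$ of copies. Expanding the product of the factors $1+\kappa$ over the copies gives
$$
\mathbb E[\phi\psi\mid z]=\sum_B\langle\phi_B,\mathcal K^{\otimes B}\psi_B\rangle .
$$
The components and the inner products do not depend on the crossing variables. There are three kinds of terms.

- The term $B=\emptyset$ is a product of two independent centered variables, so it has mean zero.
- For $|B|=1$, averaging over the crossing variables leaves an operator of norm at most $4(T\eta)^2$.
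- For $|B|\ge2$, we have $\|\mathcal K^{\otimes B}\|\le25(T\eta)^2$.

Orthogonality of the components and the Cauchy–Schwarz inequality give $|\mathbb E\phi\psi|\le25(T\eta)^2\|\phi\|_2\|\psi\|_2$. ∎

**Proposition S.2.** *Let $r=1$ and $a=(2N^\beta/L)^{1/2}$. Suppose that the integer $h\in[T/2,T]$ satisfies*
$$
C_0h^\gamma+4\sqrt a\,T+12\log T+4\le2(1-\beta)\log N. \tag{S.2}
$$
*Then $R\ge2h/T-1-o(1)$.*

**Proof.** *The model.* Put $q=L/(2N)\le1/2$ and $\omega=qa^2=N^{\beta-1}$. Note that $a\le1/3$. With $B=T^2e^{\sqrt aT}$ we have
$$
\sum_{S\subset[1,T],\ |S|\ge2}a^{(|S|-2)/2}\le T^2(1+\sqrt a)^T\le B.
$$
For clusters of even size and diameter less than $T$, let $z_C$ be independent and uniform on $[-\sigma_C,\sigma_C]$, where
$$\sigma_C=\omega BT\,a^{(|C|-2)/2}.$$
Set all other $z_C$ to zero. We may take $\eta=\omega B^2T$ in Lemma S.1. By (S.2),
$$
25(T\eta)^2=25\,\omega^2T^{12}e^{4\sqrt aT}\le\exp(-C_0h^\gamma).
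$$
In particular $T\eta\to0$, so the lemma applies.

Let the $f_t$ be i.i.d. uniform signs. Draw the $\lambda_i$ independently, equal to $a$ or $-a$ with probability $q/2$ each and zero otherwise. Given $\lambda$, generate the series as follows.

- The series with $\lambda_i=0$ are conditionally independent copies of the process in Lemma S.1, independent of $f$.
- For $\lambda_i\ne0$, the $x_{it}\in\{-1,1\}$ are conditionally independent given $f$, with means $\lambda_if_t$, and independent of the first kind of series.

In both cases $u_{it}=x_{it}-\lambda_if_t$. The errors are bounded by 2 and uncorrelated with $f$. Since $m(\{t\})=0$, the matrix $\Sigma_u$ is diagonal, with entries in $[8/9,1]$. Lemma S.1, (F1) and (F2) give the mixing condition. With probability tending to one, the number of nonzero loadings lies in $[L/4,L]$, and then $\Lambda'\Lambda\in[s/2,2s]$. The model thus lies in the class with probability tending to one.

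*The middle of the sample is hidden.* Given $(f,z)$, and after averaging over $\lambda$, the rows of $X$ are i.i.d. Their law is determined by the moments
$$
(1-q)\,m(S)+q\,a^{|S|}f_S\,\mathbf 1\{|S|\text{ even}\},\qquad S\subset[1,T]. \tag{S.3}
$$
Let $H=[T-h,h+1]\cap[1,T]$, so that $|H|\ge2h-T$. Every $S\subset[1,T]$ that meets $H$ is a single cluster. If such an $S$ has odd size, (S.3) is zero. If it has even size, (S.3) equals $(1-q)(z_S+\delta_S)$ with $|\delta_S|\le2\omega a^{|S|-2}$. For sets disjoint from $H$, (S.3) involves neither these $z_S$ nor the values of $f$ on $H$.

Compare this experiment with the one in which $f_t$ is replaced by zero for $t\in H$ when the rows are generated. The only change in (S.3) is that the shifts $\delta_S$ disappear. Shifting a uniform variable on $[-\sigma_S,\sigma_S]$ by $\delta_S$ changes its law by at most $|\delta_S|/(2\sigma_S)$ in total variation. The two joint laws of $(F,X)$ are therefore within total variation distance
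$$
\sum_S\frac{|\delta_S|}{2\sigma_S}\le\frac1{BT}\sum_Sa^{(|S|-2)/2}\le\frac1T .
$$

In the second experiment, the signs $(f_t)_{t\in H}$ are independent of $X$ and of the other $f_t$. Every unit vector $e=e(X)$ then satisfies $\mathbb E(e'F)^2\le T-|H|+1$. Since $\ell(e,F)=1-(e'F)^2/T$, the expected loss is at least $(|H|-1)/T$. ∎

To prove Theorem 3.1(ii), choose $\tau'\in(1/2,1]$ with $\tau'<\tau$, and put $h=\lfloor\tau'T\rfloor$. Since $\log N\ge cT^\gamma$, we have $\log T=o(\log N)$. By (3), also $\sqrt aT=o(\log N)$. So (S.2) holds eventually. Now let $\tau'$ approach $\min(\tau,1)$. ∎

## S.4 Consistency after screening

**Proposition S.3.** *Let $\gamma=1$ and $L=Ms$. The estimator of Section 2.3 has loss $o_p(1)$ if $\log N\le cT/\log T$. For serially independent data, the same estimator without unused periods has loss $o_p(1)$ if $\log N\le cT$.*

**Proof.** *Entrywise accuracy.* The group of level $J$ has length at most $K(n_0+1+7J/C_0)$. It fits into the sample if $c$ is small.

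Fix a pair of series, and call a block *bad* if its average misses the true covariance by more than $\epsilon/2$. Choose $n_0$ so that this has probability at most $e^{-6}$. Let $a_j$ be the expectation of $\exp(6\times\text{number of bad blocks})$ in a group of level $j$. Then $a_0\le2$, and (F3) gives
$$
a_{j+1}\le a_j^2+4e^{-14\cdot2^j}e^{12\cdot2^j}\le a_j^2+1 .
$$
Since $a_j\ge1$, induction yields $a_j+1\le3^{2^j}$. At least half of the blocks are therefore bad with probability at most $3^Ke^{-3K}\le N^{-3}$. By a union bound, all $\tilde\sigma_{ij}$ have error at most $\epsilon/2$ with probability at least $1-1/N$. For independent data $a_{j+1}=a_j^2$, and no unused periods are needed.

*Selection.* Let $I_0=\{i:\lambda_i\ne0\}$ and $I_1=\{i:\|\lambda_i\|^2\ge1/(2M^2)\}$. Rows outside $I_1$ contribute at most $s/(2M)$ to $\Lambda'\Lambda$. Hence $\pi_{\min}(\Lambda_{I_1}'\Lambda_{I_1})\ge s/(2M)$.

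For $i\in I_1$ we have $\sum_j(\lambda_i'\lambda_j)^2\ge s/(2M^3)$. At most $Ms$ terms are nonzero, and each is at most $M^4$. So $|\lambda_i'\lambda_j|\ge4\epsilon$ for at least $s/(4M^7)$ indices $j$. On the other hand, each row of $\Sigma_u$ has at most $M^2/\epsilon^2$ entries larger than $\epsilon$ in absolute value. On the accuracy event, and for large $N$, the retained set $\hat I$ therefore satisfies $I_1\subset\hat I\subset I_0$.

*Principal components.* Let $U$ be the $|I_0|\times T$ matrix of errors of the series in $I_0$. The variance bound in Section S.1 gives
$$\mathbb E\|U\|^4\le\mathbb E\|UU'\|_F^2\le C(T^2s+Ts^2).$$
Hence $\|U\|^2=o_p(sT)$. Let $\hat P$ be the projection onto the columns of $\hat F$. By optimality of the singular vectors, $\|X_{\hat I}(I_T-\hat P)\|\le\|U\|$. It follows that $\|\Lambda_{\hat I}F'(I_T-\hat P)\|\le2\|U\|$, and
$$\|(I_T-\hat P)F\|_F^2\le8rM\|U\|^2/s=o_p(T).$$
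Since $\|F\|_F^2/T\to r$ in probability, the claim follows. ∎

## S.5 A persistent geometrically mixing sequence

The next lemma supplies the imitating series. We need it for $\rho$-mixing, so that (F2) allows arbitrarily many independent copies.

**Lemma S.4.** *For every $C_0>0$ there is a constant $C$ with the following property. For all large $T$ there is a stationary sequence $Z_t\in\{0,1\}$ such that $\mathbb EZ_t\in[1/2,2/3]$, $\rho(k)\le e^{-C_0k}$ for all $k\ge1$, and*
$$
\mathbb P(Z_1=\dots=Z_T=1)\ge\exp(-CT/\log T).
$$

**Proof.** Put $d=\lceil\sqrt T\rceil$, $\kappa=4C_0+8$ and $\varepsilon=T^{-3}$. For finite subsets of $\mathbb Z$, write $A<A'$ if $\max A<\min A'$. Call $A$ *spaced* if its distinct points are at least $d$ apart.

*Step 1: A set function.* Call $B$ *separated* if $|B|\le1$, or if $B=B_1\cup B_2$ with nonempty separated sets $B_1<B_2$ at distance at least $d|B|/4$. By induction, subsets of separated sets are separated. Also by induction, a separated set of $n$ points has diameter at least $(d/4)\,n\log_2n$. This uses $n_1\log_2n_1+n_2\log_2n_2+n\ge n\log_2n$ for $n=n_1+n_2$.

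Let $\mathrm{cap}(A)$ be the largest size of a separated subset of $A$. This function is monotone and subadditive. For nonempty $A<A'$, put $n=\mathrm{cap}(A)+\mathrm{cap}(A')$. Then:

- (a) If the distance between $A$ and $A'$ is at least $dn/4$, then $\mathrm{cap}(A\cup A')=n$.
- (b) If $A\cup A'$ is spaced, then $\mathrm{cap}(A\cup A')\ge3n/4$.

For (a), take the union of optimal subsets of $A$ and $A'$. For (b), first remove from the larger optimal subset the $\lfloor n/4\rfloor$ points nearest to the other one. This creates a gap of at least $dn/4$.

Define
$$
w(A)=\frac{\kappa d}{T}\sum_I\mathrm{cap}(A\cap I),\qquad m(A)=\varepsilon^{|A|}e^{-w(A)}\,\mathbf 1\{A\text{ spaced}\},
$$
where $I$ runs over all intervals of $T$ consecutive integers. These intervals form $T$ tilings of $\mathbb Z$, so subadditivity gives $w(A)\ge\kappa d\,\mathrm{cap}(A)$.

Let $G=\{1,1+d,1+2d,\dots\}\cap[1,T]$. The diameter bound gives $d\,\mathrm{cap}(G)\le CT/\log T$. Since $w(G)\le2\kappa d\,\mathrm{cap}(G)$ and $|G|\le\sqrt T+1$,
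$$
m(G)\ge\exp(-CT/\log T). \tag{S.4}
$$

*Step 2: A process with moments $m$.* For $i\notin A$ we have $m(A\cup\{i\})=\theta\,m(A)$, where $\theta\in[0,\varepsilon]$ depends only on $i$ and $A\cap(i-T,i+T)$. For disjoint finite $A,D$, put
$$\mu(A,D)=\sum_{B\subset D}(-1)^{|B|}m(A\cup B).$$
Then $\mu(A,D\cup\{i\})=\mu(A,D)-\mu(A\cup\{i\},D)$. We claim that
$$
\mu(A,D)\ge0,\qquad\mu(A\cup\{i\},D)\le2\varepsilon\,\mu(A,D)\quad(i\notin A\cup D). \tag{S.5}
$$

We use induction on $|D|$. The case $D=\emptyset$ is clear, and in general nonnegativity follows from the recursion. Let $D_0$ consist of the points of $D$ at distance at least $T$ from $i$. By the induction hypothesis, adding each of the at most $2T$ other points multiplies $\mu$ by a factor in $[1-2\varepsilon,1]$. Since $\theta$ is unaffected by points of $D_0$,
$$
\mu(A\cup\{i\},D)\le\mu(A\cup\{i\},D_0)\le\varepsilon\,\mu(A,D_0)\le2\varepsilon\,\mu(A,D).
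$$

Thus there is a stationary sequence $W_t\in\{0,1\}$ with $\mathbb P(W=1\text{ on }A,\ W=0\text{ on }D)=\mu(A,D)$. In particular $\mathbb EW_A=m(A)$, where $W_A=\prod_{t\in A}W_t$. By (S.5), any $T$ or fewer sites are all zero with conditional probability at least $1/2$, given any values at finitely many other sites.

*Step 3: Mixing of $W$.* We show that
$$
\rho_W(k)\le3\exp\{-\kappa\max(k,d)/2\}. \tag{S.6}
$$
For finite $A\subset(-\infty,0]$ and $A'\subset[k,\infty)$, put $S=A\cap(-T,0]$ and $S'=A'\cap[k,T)$. Only intervals $I\subset(-T,T)$ can meet both $A$ and $A'$. Hence $m(A\cup A')=m(A)m(A')\{1+\Delta(S,S')\}$, where
$$
1+\Delta(S,S')=e^{w(S)+w(S')-w(S\cup S')}\,\mathbf 1\{\mathrm{dist}(S,S')\ge d\}.
$$
Here the distance is infinite if either set is empty. For spaced $S$ and $S'$ we have
$$
|\Delta(S,S')|\,e^{-\{w(S)+w(S')\}/2}\le\exp\{-\kappa\max(k,d)/2\}. \tag{S.7}
$$

To see this, suppose that $\Delta\ne0$. Then both sets are nonempty, so $w(S)+w(S')\ge2\kappa d$. If their distance is less than $d$, then $|\Delta|=1$ and $k<d$, and (S.7) follows. Otherwise, subadditivity and (b) give $0\le\Delta\le e^{\{w(S)+w(S')\}/4}$. In addition, additivity fails on some interval $I$, so (a) gives $k<d\{\mathrm{cap}(S)+\mathrm{cap}(S')\}/4$. Thus $w(S)+w(S')\ge4\kappa k$ as well, and (S.7) follows again.

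Let $\phi$ be a function of finitely many sites $t\le0$. Split these into the near sites $(-T,0]$ and the far sites, and expand
$$
\phi=\sum_{S\subset(-T,0]}W_S\,\phi_S(W_{\rm far}),\qquad\phi_S=\sum_{B\subset S}(-1)^{|S\setminus B|}\phi(\mathbf 1_B,\cdot).
$$
Put $\Phi(S)=\mathbb E[W_S\phi_S(W_{\rm far})]$. For $B\subset S$, Step 2 gives
$$
\mathbb E[W_S\,\phi(\mathbf 1_B,W_{\rm far})^2]\le\mathbb E[W_B\,\phi(\mathbf 1_B,W_{\rm far})^2]\le2\,\mathbb E[\phi^2\,\mathbf 1\{W_{\rm near}=\mathbf 1_B\}].
$$
By the Cauchy–Schwarz inequality, $|\Phi(S)|\le2^{|S|}\sqrt{2m(S)}\,\|\phi\|_2$.

Define $\Psi(S')$ in the same way for a function $\psi$ of the sites $t\ge k$. Expanding both functions in monomials and using (S.7) gives
$$
|\mathrm{Cov}(\phi,\psi)|=\Big|\sum_{S,S'}\Delta(S,S')\Phi(S)\Psi(S')\Big|\le2(1+2\sqrt\varepsilon)^{2T}e^{-\kappa\max(k,d)/2}\|\phi\|_2\|\psi\|_2 .
$$
This proves (S.6) for large $T$.

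*Step 4: The sequence $Z$.* Let $Y_t$ be i.i.d. Bernoulli$(1/2)$, independent of $W$, and set
$$Z_t=\max(Y_t,W_t,W_{t-1},\dots,W_{t-d+1}).$$
Then $\mathbb EZ_t\in[1/2,2/3]$. If $W=1$ on $G$, then $Z=1$ on $[1,T]$, so (S.4) gives the probability bound. For $k\ge2d$, (F2) and (S.6) give
$$\rho_Z(k)\le\rho_W(k-d+1)\le3e^{-\kappa k/4}\le e^{-C_0k}.$$
It remains to show that $\rho_Z(1)\le e^{-2C_0d}$, which covers all $k<2d$.

Let $\phi$ and $\psi$ be centered, unit variance functions of finitely many $Z_t$ with $t\le0$ and $t\ge1$, respectively. Split $W$ into its parts $W_-$, $V$ and $W_+$ on $(-\infty,-d]$, $(-d,0]$ and $[1,\infty)$. The function $\bar\phi=\mathbb E[\phi\mid W]$ depends on $(W_-,V)$, and $\bar\psi=\mathbb E[\psi\mid W]$ depends on $(V,W_+)$. Moreover $\mathbb E\phi\psi=\mathbb E\bar\phi\bar\psi$.

Let $\phi_0$ and $\phi_1$ be $\mathbb E[\phi\mid W]$ and $\mathbb E[|\phi|\mid W]$ evaluated at $V=0$. Define $\psi_0$ and $\psi_1$ likewise. Step 2 gives $\|\phi_1\|_2^2\le2$ and $\|\psi_1\|_2^2\le2$.

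On each side, $V$ acts only by forcing at most $d$ values of $Z$ to equal one. The sequence $Y$ does the same with probability at least $2^{-d}$. Hence $|\bar\phi|\le2^d\phi_1$ and $|\bar\psi|\le2^d\psi_1$.

Put $E=\{V\ne0\}$ and $\varrho=\rho_W(1)+\mathbb P(E)^{1/2}\le4e^{-\kappa d/2}$. Since $\phi_1\mathbf 1_E$ depends only on the sites $t\le0$,
$$
|\mathbb E\bar\phi\bar\psi-\mathbb E\phi_0\psi_0|\le2\cdot4^d\,\mathbb E[\phi_1\mathbf 1_E\psi_1]\le4\cdot4^d\varrho .
$$
Also $|\mathrm{Cov}(\phi_0,\psi_0)|\le2\varrho$. Since $\mathbb E\bar\phi=0$,
$$|\mathbb E\phi_0\,\mathbb E\psi_0|\le2\cdot2^d\,\mathbb E[\phi_1\mathbf 1_E]\,\sqrt2\le4\cdot2^d\varrho .$$
Altogether $\rho_Z(1)\le40\cdot4^de^{-\kappa d/2}\le e^{-2C_0d}$ for $d\ge2$. ∎

## S.6 Proof of Theorem 3.2

Part (iii) and the first half of part (ii) follow from Proposition S.3. The first half of part (i) follows from Theorem 3.1(i), applied along subsequences, with $c\le C_0/\{4(1-\beta)\}$. The second half of part (i) follows from Proposition S.2 with $h=T$, because (S.2) holds when $\log N\ge CT$ and $C$ is large.

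It remains to prove the lower bound for $\beta<1/2$. Fix an integer $K$ and form $K$ groups of $n=\lfloor N/K\rfloor$ series. Let $f^{(1)},\dots,f^{(K)}$ be independent sequences of i.i.d. uniform signs. Let $Z_i$ be independent copies of the sequence in Lemma S.4, with mean $\theta$. For series $i$ in group $k$, define
$$
x_{it}=f^{(k)}_t(Z_{it}-\theta)+e_{it},
$$
where the $e_{it}$ are further independent uniform signs. Any remaining series equal $e_{it}$. Call the resulting law $\mathbb P_0$.

Under $\mathbb P_k$, replace each $Z_i$ in group $k$ by the constant sequence 1, independently with probability $q=s/n$. Given the replaced set, this is a one-factor model with factor $f^{(k)}$. The replaced series have loading $1-\theta\in[1/3,1/2]$, and all others have loading zero.

The errors are bounded by 2 and uncorrelated with the factor. The matrix $\Sigma_u$ is diagonal, with entries in $[1,5/4]$. The mixing condition follows from Lemma S.4, (F1) and (F2). With probability tending to one, between $s/2$ and $2s$ series are replaced, and then Assumption 2.1 holds.

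Let $p=\mathbb P(Z_1=\dots=Z_T=1)$. On the dates $1,\dots,T$, the $\chi^2$ divergence between the laws of one $Z_i$ with and without the random replacement is $q^2(1/p-1)$. The laws of $(f^{(1)},\dots,f^{(K)},X)$ therefore satisfy
$$
\chi^2(\mathbb P_k,\mathbb P_0)\le\exp(nq^2/p)-1,\qquad nq^2/p\le2KN^{2\beta-1}\exp(C'T/\log T),
$$
where $C'$ is the constant of Lemma S.4. The right side tends to zero if $\log N\ge CT/\log T$ with $C>C'/(1-2\beta)$.

For any unit vector $v=v(X)$, the sum $\sum_k(v'f^{(k)})^2/T$ is at most the largest eigenvalue of the $K\times K$ matrix $(f^{(j)\prime}f^{(k)}/T)_{j,k}$. That eigenvalue is bounded by $K$ and tends to one in probability. Hence
$$
R\ge\inf_v\frac1K\sum_{k=1}^K\mathbb E_0\,\ell(v,f^{(k)})-o(1)\ge1-\frac1K-o(1).
$$
Since $K$ is arbitrary and $C$ does not depend on $K$, we conclude that $R\to1$. ∎
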